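\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\begin{center}
{\Large Optimal Borel output feedbacks for locally monotone SPDEs\\[2pt]
whose observed modes are excited by the noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider SPDEs with locally monotone, locally Lipschitz drift and Lipschitz multiplicative noise. The control is an arbitrary Borel function of time and of finitely many linear measurements of the state, with values in a bounded closed convex set. The noise is assumed to be nondegenerate on the measurements only. The control may be an external force if the measuring functionals are regular, and it may also multiply the principal part of the equation if the open-loop solutions have slightly more than two derivatives. We prove that the closed-loop equation has a unique strong solution, that weak convergence of feedbacks implies strong convergence of states, and that an optimal feedback exists if the cost is lower semicontinuous and convex in the control. In particular, for sufficiently regular data, one Brownian motion makes the nonlocal equation $\partial_tu=a(\int_Du\,dx)\Delta u+h$ well posed for every Borel function $a$ lying between two positive constants. Examples show that the nondegeneracy, the regularity of the initial datum and the convexity cannot be omitted.
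\end{abstract}

\section{Introduction}

Let $V$ and $H$ be real separable Hilbert spaces forming a Gelfand triple
\[
V\subset H\cong H'\subset V'
\]
with dense and compact inclusions. We write $(\cdot,\cdot)$ for the inner product of $H$ and $\langle\cdot,\cdot\rangle$ for the duality of $V'$ and $V$. Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$, defined on a fixed stochastic basis $(\Omega,\mathcal F,\mathcal F_t,\PP)$ satisfying the usual conditions. Fix \emph{sensors} $\ell_1,\dots,\ell_m\in H$ and put $\ell(v)=((\ell_1,v),\dots,(\ell_m,v))$. On $\TT=[0,T]$ we study
\begin{equation}\label{eq}
du=\Big(A(t,u)+\sum_{i=1}^pa_i(t,\ell(u))B_iu+h(t,\ell(u))\Big)dt+\Xi(t,u)\,dW,\qquad u(0)=u_0\in H.
\end{equation}
The linear operators $B_i:V\to V'$ may be of the highest order, and the control is the \emph{output feedback} $\Phi=(a_1,\dots,a_p,h)$. The model case is the stochastic version of the nonlocal equation of Chipot and Lovat \cite{CL},
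\begin{equation}\label{model}
du=\Big(a\big(t,\textstyle\int_Du\,dx\big)\Delta u+h\big(t,\int_Du\,dx\big)\Big)dt+\Xi(u)\,dW .
\end{equation}

Optimal feedbacks on a fixed probability space were obtained by Lisei \cite{Li} for the stochastic Navier--Stokes equation. Coayla-Teran, Magalh\~aes and Ferreira \cite{CMF} extended the argument to locally monotone equations, including the nonlocal equation with Lipschitz $a$, and Zong \cite{Zo} treated fully local monotone ones. The argument takes a weak limit of a minimizing sequence of feedbacks and shows that the states converge strongly. It requires all admissible feedbacks to share one Lipschitz constant. This excludes even an on--off switch, and the minimizer depends on a constant chosen in advance. Without such a bound it is not clear that the closed-loop equation can be solved at all.

We show that no continuity is needed when the noise acts nondegenerately on the $m$ numbers $\ell(u)$. Let $\Phi$ range over all Borel maps with values in a bounded closed convex set. Besides the nondegeneracy and the conditions (A1)--(A4) below, we assume either that $p=0$ and $\ell_i\in V$, or that the open-loop solutions satisfy the regularity bound (C2b). Then:
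\begin{enumerate}
\item[(i)] equation \eqref{eq} has a unique solution, and it is adapted to $W$ (Theorem \ref{wp});
\item[(ii)] weak convergence of feedbacks implies convergence of the states in mean square, in $C(\TT;H)\cap L^2(\TT;V)$ (Theorem \ref{wp});
\item[(iii)] a nonnegative lower semicontinuous cost which is convex in the control attains its minimum (Theorem \ref{main}).
\end{enumerate}
The noise may have rank $m$, and the controlled terms need not lie in its range, so they cannot in general be removed by a change of measure. We verify (C2b) for \eqref{model} in every dimension, and for the two-dimensional Navier--Stokes equation with a Borel nonlocal viscosity, when the data are regular enough. Our results do not contain those of \cite{CMF}, where the feedback sees the whole state and the noise may vanish.

In finite dimensions, optimal memoryless control of partially observed, uniformly elliptic diffusions goes back to Fleming \cite{Fl}. Strong solutions for bounded measurable drifts are due to Zvonkin \cite{Zv} and Veretennikov \cite{V1}. The closest precedent for (i) is Veretennikov's theorem \cite{V2} on finite-dimensional equations whose noise degenerates in some variables, which needs additional smoothness in those variables. See also \cite{LST} for drifts that jump across a hypersurface, \cite{Ba} for delay equations and \cite{Zh} for random coefficients. In infinite dimensions, pathwise uniqueness with an irregular drift is proved, for example, in \cite{GP,DFPR,ABGS}. There the noise acts on all modes and the irregular term perturbs a fixed linear operator. In \eqref{model} the noise may act on a single mode and the irregular coefficient multiplies the Laplacian. We know of no published well-posedness or optimal control result in this situation.

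The proof splits the feedback into dyadic scales. At each scale we apply Zvonkin's device of solving a backward heat equation, with a frozen covariance as in \cite{FP}. The covariance and the difference of two solutions are averaged in time at that scale, while the factor $B_iu$ is truncated in frequency. The errors are controlled by half a time derivative of the difference, which we recover from the equation. Summing over scales costs a logarithm, as in Davie \cite{Da} and in \cite{ABLM}. We absorb it by choosing a good scale, in the spirit of \cite{CJ}. Our use of maximal functions follows \cite{CDL}.

The rest of this section fixes notation and recalls the known existence theorem. Section 2 states the control problem and proves (i)--(iii). Section 3 contains applications and counterexamples.

Let $\Lambda$ be the positive self-adjoint operator in $H$ with $\langle\Lambda v,v\rangle=\|v\|_V^2$. Let $V_s$, $s\in\R$, be the associated scale, with norms $\|v\|_s=\|\Lambda^{s/2}v\|_H$. Thus $V_1=V$, $V_0=H$ and $V_{-1}=V'$. We also write $\|\cdot\|_s$ for the Hilbert--Schmidt norm of $L_2(U;V_s)$, and $\|\cdot\|=\|\cdot\|_0$.

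Controls take values in a nonempty bounded closed convex subset $K$ of $E=\R^p\times H$. The norms of $E$ and $L_2(U;E)$ are written $|\cdot|$. Each $B_i$ is assumed bounded from $V$ to $V'$ and from $V_2$ to $H$. For $e=(a,h)\in E$ put
\[
B(v)e=\sum_{i=1}^pa_iB_iv,\qquad G(v)e=B(v)e+h,\qquad A_e(t,v)=A(t,v)+G(v)e .
\]
The maps $A:\TT\times V\to V'$ and $\Xi:\TT\times H\to L_2(U;H)$ are Borel. Throughout the paper we assume that there are $\theta,c,\beta>0$ such that the following hold for all $e\in K$ and all values of the other variables.
\begin{enumerate}
\item[\bf A1)] (Local monotonicity)
\[
2\langle A_e(t,v_1)-A_e(t,v_2),v_1-v_2\rangle\le-\theta\|v_1-v_2\|_1^2+c(1+\|v_2\|_1^2)(1+\|v_2\|^\beta)\|v_1-v_2\|^2.
\]
\item[\bf A2)] (Coercivity) $2\langle A_e(t,v),v\rangle\le-\theta\|v\|_1^2+c(1+\|v\|^2)$.
\item[\bf A3)] (Local Lipschitz bound) $\|A(t,0)\|_{-1}\le c$, and $\|A(t,v_1)-A(t,v_2)\|_{-1}$ is at most
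\[
c(1+\|v_1\|+\|v_2\|)^\beta\big(\|v_1-v_2\|_1+(\|v_1\|_1+\|v_2\|_1)\|v_1-v_2\|\big).
\]
\item[\bf A4)] (Noise) $\|\Xi(t,v_1)-\Xi(s,v_2)\|\le c\|v_1-v_2\|+c(1+\|v_1\|)|t-s|^{1/2}$.
\end{enumerate}

\begin{definition}
Let $e$ be a progressively measurable $K$-valued process. An \emph{open-loop solution} with input $e$ is an adapted process $u\in L^2(\Omega\times\TT;V)$, with paths continuous in $H$, such that a.s., in $V'$,
\[
u(t)=u_0+\int_0^tA_{e(s)}(s,u(s))\,ds+\int_0^t\Xi(s,u(s))\,dW(s),\qquad t\in\TT.
\]
It is a \emph{solution of \eqref{eq}} with feedback $\Phi$ if $e(t)=\Phi(t,\ell(u(t)))$ a.e.\ on $\Omega\times\TT$.
\end{definition}

Uniqueness is understood up to indistinguishability. Put $\mathcal X=C(\TT;H)\cap L^2(\TT;V)$. We use the following case of the theorem of Liu and R\"ockner \cite{LR}.

\begin{theorem}\label{LR}
Every input has a unique open-loop solution, and $\E\|u\|_{\mathcal X}^4$ is bounded independently of the input. If $\Phi:\TT\times\R^m\to K$ is Lipschitz, then \eqref{eq} has a unique solution, and it is adapted to the augmented filtration of $W$.
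\end{theorem}

\begin{proof}
Theorem 1.1 of \cite{LR} gives existence and uniqueness for progressively measurable coefficients under the following conditions: hemicontinuity, local monotonicity with a weight as in (A1), coercivity, linear growth of $\Xi$, and a bound $C(1+\|v\|_1^2)(1+\|v\|^{\beta'})$ for the squared $V'$-norm of the drift. They follow from (A1)--(A4). For Lipschitz $\Phi$, the additional term in (A1) is at most $C(1+\|v_2\|_1)\|v_1-v_2\|\,\|v_1-v_2\|_1$, which Young's inequality absorbs. In that case the theorem can also be applied in the filtration of $W$. The moment bound follows from (A2), It\^o's formula and the Burkholder and Gronwall inequalities.
\end{proof}

\section{The control problem and the main result}

The set $\cU$ of \emph{admissible controls} consists of all Borel maps $\Phi:\TT\times\R^m\to K$. We give it the weak topology of $L^2(\TT\times\R^m,e^{-|y|}dt\,dy;E)$ and write $\Phi_i\rightharpoonup\Phi$ for convergence. Maps that agree a.e.\ are identified; by Lemma \ref{apriori} they have the same solutions. In this section we impose two further conditions.
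\begin{enumerate}
\item[\bf C1)] The $m\times m$ matrix $q(t,v)=\big((\Xi(t,v)^*\ell_i,\Xi(t,v)^*\ell_j)_U\big)_{i,j}$ is uniformly positive definite on each bounded subset of $\TT\times H$.
\item[\bf C2)] One of the following holds.
\begin{enumerate}
\item[\bf a)] $p=0$ and $\ell_1,\dots,\ell_m\in V$.
\item[\bf b)] There is $\gamma\in(0,1]$ such that $\Upsilon_0(T)$ is bounded in probability, uniformly over all open-loop solutions, where
\[
\Upsilon_0(t)=\esssup_{s\le t}\big(\|u(s)\|_{2+\gamma}+\|A_{e(s)}(s,u(s))\|_\gamma+\|\Xi(s,u(s))\|_{1+\gamma}\big).
\]
\end{enumerate}
\end{enumerate}

Once the solution $u_\Phi$ of \eqref{eq} has been constructed, we put $e_\Phi(t)=\Phi(t,\ell(u_\Phi(t)))$ and define the \emph{cost functional}
\[
\mathcal J(\Phi)=\E\int_0^T\big(\mathcal L(t,u_\Phi(t))+\mathcal K(e_\Phi(t))\big)dt+\E\,\mathcal H(u_\Phi(T)).
\]
Here $\mathcal L:\TT\times V\to[0,\infty]$ is Borel, the functions $\mathcal L(t,\cdot)$ and $\mathcal H:H\to[0,\infty]$ are lower semicontinuous for the norms of $V$ and $H$ respectively, and $\mathcal K:K\to[0,\infty]$ is convex and lower semicontinuous. Problem $(\mathcal P)$ is to minimize $\mathcal J$ over $\cU$.

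\begin{lemma}\label{compact}
$\cU$ is compact and metrizable. Every $\Phi\in\cU$ is an a.e.\ limit of Lipschitz elements of $\cU$.
\end{lemma}

\begin{proof}
$\cU$ is a bounded closed convex subset of a separable Hilbert space. For the second claim, extend $\Phi$ by a fixed element of $K$ and mollify.
\end{proof}

We now compare two open-loop solutions $u$ and $\bar u$. Objects attached to $\bar u$ carry a bar. Put
\[
b=A_e(t,u),\qquad Y=\ell(u),\qquad \sigma=\ell\circ\Xi(t,u),\qquad q=q(t,u)=\sigma\sigma^*.
\]
Let $\Upsilon(t)=\sup_{s\le t}\|u(s)\|+\int_0^t\|u\|_1^2ds+\Upsilon_0(t)$, where $\Upsilon_0=0$ in case (C2a). For $R>2\|u_0\|$ define the stopping time
\[
\cT=\inf\{t:\Upsilon(t)+\bar\Upsilon(t)>R\}\wedge T .
\]
By Theorem \ref{LR} and (C2),
\begin{equation}\label{exhaust}
\PP(\cT<T)\to0\quad\text{as }R\to\infty,\text{ uniformly in }u\text{ and }\bar u.
\end{equation}
From now on, relations between processes are meant on $[0,\cT]$, and for a.e.\ $t$ when they concern integrands. Constants $C$ may depend on $R$ and on the data, but not on the solutions, the feedbacks or any scale index. In both cases of (C2),
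\[
dY=\ell(b)\,dt+\sigma\,dW,\qquad \int_0^{\cT}\big(\|b\|_{-1}^2+|\ell(b)|^2\big)dt\le C .
\]
Moreover, $Y$ stays in a closed ball $\mathbb B$ and $q$ stays in a convex set of symmetric matrices $\cS=\{q:\lambda I\le q\le\lambda^{-1}I\}$, with $\mathbb B$ and $\lambda\in(0,1)$ determined by $R$. The same holds for $\bar u$.

For a Hilbert-valued process $X$ and a stopping time $\tau\le\cT$ put
\[
[X]_\tau=\Big(\E\int_0^\tau|X|^2dt\Big)^{1/2}.
\]
For continuous $X$ and $k\ge0$, define the moving average $X^k$ and the oscillation $\omega_k(X)$ by
\[
\frac{d}{dt}X^k=4^k(X-X^k),\qquad X^k(0)=X(0),\qquad\omega_k(X)=2^k|X-X^k| .
\]
For states, the norm used here is that of $H$. Note that $q^k\in\cS$ by convexity.

\begin{lemma}\label{apriori}
For every Borel function $\varphi$ on $\R^{1+m}$ and every $k$,
\[
[\varphi(\cdot,Y)]_{\cT}\le C\|\varphi\|_{L^{4m+4}},\qquad[\omega_k(u)]_{\cT}+[\omega_k(q)]_{\cT}\le C .
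\]
\end{lemma}

\begin{proof}
Apply Girsanov's theorem with the drift $1_{t\le\cT}\,\sigma^*q^{-1}\ell(b)$, whose $L^2(\TT;U)$-norm is at most $C$. We obtain a measure $\widetilde\PP$ with $\widetilde\E(d\PP/d\widetilde\PP)^2\le C$, under which $Y$ is, up to $\cT$, a martingale with covariance density in $\cS$. For such a martingale, Krylov's estimate \cite[Ch.~2, \S\S2--3]{Kr} gives $\widetilde\E\int_0^{\cT}\varphi^4(t,Y)dt\le C\|\varphi^4\|_{L^{m+1}}$. The Cauchy--Schwarz inequality yields the first bound.

Let $\rho>0$. For a.e.\ $s$ we have $u(s)\in L^2(\Omega;V)$, and It\^o's formula gives
\[
\E\,1_{s+\rho\le\cT}\|u(s+\rho)-u(s)\|^2\le\E\int_s^{s+\rho}1_{t\le\cT}\big(2\|b(t)\|_{-1}(\|u(t)\|_1+\|u(s)\|_1)+C\big)dt .
\]
Integrate in $s$ and extend processes to $t<0$ by their initial values. Then $[X-X(\cdot-\rho)]_{\cT}^2\le C\rho$ for $X=u$, and by (A4) also for $X=q$. Since
\[
X(t)-X^k(t)=\int_0^\infty4^ke^{-4^k\rho}\big(X(t)-X(t-\rho)\big)d\rho,
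\]
Jensen's inequality gives the second bound.
\end{proof}

Let $X$ be continuous, with $X(0)=0$, and constant after $\tau$. Then $X-X^j=\int_0^te^{-4^j(t-s)}dX(s)$, and
\begin{equation}\label{three}
\E\int_0^\infty\omega_j(X)^2dt\le
\begin{cases}
4^{-j}[\mu]_\tau^2&\text{if }dX=\mu\,dt,\\
\frac12[\nu]_\tau^2&\text{if }dX=\nu\,dW,\\
C\big(4^j[X]_\tau^2+\E|X(\tau)|^2\big)&\text{always}.
\end{cases}
\end{equation}
The first line is Young's convolution inequality and the second is the It\^o isometry. For the third, write $X=X1_{[0,\tau]}+X(\tau)1_{(\tau,\infty)}$ and use that averaging is a contraction of $L^2$.

The next lemma is deterministic. It shows that the contribution of a $V'$-valued drift is summable over all scales.

\begin{lemma}\label{fourier}
Let $z\in C([0,\tau];H)\cap L^2(0,\tau;V)$ satisfy $z(t)=\int_0^tF\,ds+\eta(t)$, where $F\in L^2(0,\tau;V')$, $\eta\in C([0,\tau];H)$ and $\eta(0)=0$. Extend $\eta$ as a constant after $\tau$. For every finite set $J$ of indices,
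\[
\sum_{j\in J}\int_0^\tau\omega_j(z)^2dt\le\sum_{j\in J}\int_0^\infty\omega_j(\eta)^2dt+C\Big(\|z(\tau)\|^2+\int_0^\tau\big(\|F\|_{-1}^2+\|z\|_1^2\big)dt\Big),
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
For $t>\tau$ put $z(t)=e^{-(t-\tau)\Lambda}z(\tau)$ and $F=-\Lambda z$. This preserves the equation and adds $\|z(\tau)\|^2$ to $\int(\|F\|_{-1}^2+\|z\|_1^2)dt$. Extend everything by zero to $t<0$. The Fourier transforms in time of $\zeta=z-z^j$ and $\vartheta=\eta-\eta^j$ satisfy
\[
\hat\zeta(s)=\frac{is}{4^j+is}\hat z(s)=\frac{\hat F(s)}{4^j+is}+\hat\vartheta(s).
\]
Pair the last expression with $\hat\zeta$ and use $2\|\hat\vartheta\|\|\hat\zeta\|\le\|\hat\vartheta\|^2+\|\hat\zeta\|^2$. This gives
\[
4^j\|\hat\zeta\|^2\le4^j\|\hat\vartheta\|^2+\frac{2\cdot4^j|s|}{16^j+s^2}\|\hat F\|_{-1}\|\hat z\|_1 .
\]
The sum over $j$ of the fractions is bounded uniformly in $s$. Plancherel's theorem completes the proof.
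\end{proof}

We next decompose a feedback. For $\Phi\in\cU$ let $f=\Phi1_{\TT\times\mathbb B}$, regarded as a function on $\R^{1+m}$. Let $\mathsf p_q$ be the centered Gaussian density with covariance $q$. Choose a smooth probability density $\phi$ supported in $[1,2]$, and put $\phi_k(s)=4^k\phi(4^ks)$ and $\chi_k(s)=\int_0^s(\phi_k-\phi_{k+1})$. For $q\in\cS$ define
\begin{align*}
f_k(t,y,q)&=\int_0^\infty\phi_k(s)\,\big(\mathsf p_{sq}*f(t+s,\cdot)\big)(y)\,ds,\qquad g_k=f_{k+1}-f_k,\\
\psi_k(t,y,q)&=\int_0^\infty\chi_k(s)\,\big(\mathsf p_{sq}*f(t+s,\cdot)\big)(y)\,ds .
\end{align*}
A second feedback $\bar\Phi$ gives $\bar f_k,\bar g_k,\bar\psi_k$. Let $|\cdot|_-$ be the norm of $\R^p\times V'$, and put
\[
\varrho_n(\Phi,\bar\Phi)=\sup_{\TT\times\mathbb B\times\cS}|f_n-\bar f_n|_- .
\]

\begin{lemma}\label{gauss}
These functions are smooth and have the following properties.
\begin{enumerate}
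\item[(a)] $|D_y^iD_q^lf_k|+4^k|D_y^iD_q^l\psi_k|\le C_{i,l}2^{ik}$ and $(\partial_t+\frac12q:D_y^2)\psi_k=g_k$.
\item[(b)] $\sup_{q\in\cS}|f_k-f|\to0$ in $L^{4m+4}(\R^{1+m})$.
\item[(c)] For $j<n$ there is a Borel function $M_{j,n}\ge0$ with $\|M_{j,n}\|_{L^{4m+4}}\le C$ such that, for all $t,y,\bar y$ and $q\in\cS$,
\[
\Big|\sum_{k=j}^{n-1}\big(D_y\psi_k(t,y,q)-D_y\psi_k(t,\bar y,q)\big)\Big|\le|y-\bar y|\big(M_{j,n}(t,y)+M_{j,n}(t,\bar y)\big).
\]
\item[(d)] If $\Phi_i\rightharpoonup\Phi$, then $\varrho_n(\Phi_i,\Phi)\to0$ for each $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|D_y^iD_q^l\mathsf p_{sq}\|_{L^1}\le Cs^{-i/2}$ and $|\chi_k|\le1$, and $\chi_k$ is supported in $[4^{-k-1},2\cdot4^{-k}]$. This gives the bounds. The equation follows from $\partial_s\mathsf p_{sq}=\frac12q:D_y^2\mathsf p_{sq}$ and $-\chi_k'=\phi_{k+1}-\phi_k$.

(b) The kernels have mass one and are dominated, uniformly in $q$, by a multiple of the approximate identity $\phi_k(s)\mathsf p_{sI/\lambda}(y)$. The claim follows from the continuity of translations in $L^{4m+4}$.

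(c) Let $\psi=\sum_{k=j}^{n-1}\psi_k$ and $\chi(s)=\int_0^s(\phi_j-\phi_n)$, so that $|\chi|\le1$ and $|\chi'|\le C/s$. For fixed $q$, the function $D_y^2D_q^l\psi$ is the convolution of $f$ with the time reflection of $\chi(s)D_y^2D_q^l\mathsf p_{sq}(y)$. The Fourier transform of this kernel at spatial frequency $\xi$ is bounded by $C\int_0^\infty|\xi|^2e^{-\lambda s|\xi|^2/4}ds\le C$. With $\rho=|y|+\sqrt s$, the kernel, its $y$-gradient and its $s$-derivative are bounded by $C\rho^{-m-2}$, $C\rho^{-m-3}$ and $C\rho^{-m-4}$. By the Calder\'on--Zygmund theorem for the parabolic metric \cite[Ch.~I, \S5]{St} and duality, the convolution is bounded on $L^{4m+4}$, uniformly in $j,n,q$. Like any bounded operator on $L^{4m+4}$, it extends to Hilbert-valued functions.

Integrating over $q$ and using the Sobolev embedding on $\cS$, we find that $\sup_q|D_y^2\psi|$ has $L^{4m+4}$-norm at most $C$. Let $M_{j,n}$ be a suitable multiple of its Hardy--Littlewood maximal function in $y$. The claim is then the usual pointwise bound of a difference quotient of a smooth function by the maximal function of its gradient.

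(d) At each point, the functions $f_n$ built from $\Phi_i$ converge weakly in $E$. They converge in $|\cdot|_-$ because $H\subset V'$ is compact. They are also equi-Lipschitz on the compact set $\TT\times\mathbb B\times\cS$, so the convergence is uniform.
\end{proof}

Fix $n\ge1$ and $\Phi,\bar\Phi\in\cU$. For the moment these need not be related to $u$ and $\bar u$. Put
\begin{gather*}
z=u-\bar u,\qquad Z(t)^2=\sup_{s\le t}\Big(\|z(s)\|^2+\int_0^s\|z\|_1^2\Big),\\
\kappa_k=1+|\ell(b)|+|\ell(\bar b)|+\omega_k(q)+\omega_k(\bar q),\qquad
\cM_j=1+M_{j,n}(t,Y)+M_{j,n}(t,\bar Y).
\end{gather*}
Lemmas \ref{apriori} and \ref{gauss} give
\begin{equation}\label{bdd}
[\kappa_k]_{\cT}+[\omega_k(z)]_{\cT}+[\cM_j]_{\cT}\le C .
\end{equation}
At scales $k<n$ we use the closeness of the two solutions. At scales $k\ge n$ we treat them separately. Accordingly, define
\[
\begin{array}{llll}
k<n:&\Theta_k=g_k(t,Y,q)-g_k(t,\bar Y,q),&Z_k=Z,&\pi_k=\omega_k(z)+\kappa_kZ,\\[3pt]
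k\ge n:&\Theta_k=g_k(t,Y,q)-\bar g_k(t,\bar Y,\bar q),&Z_k=2^{-k},&\pi_k=2^{-k}\kappa_k .
\end{array}
\]
Telescoping gives, for every $j\le n$,
\begin{equation}\label{split}
\Phi(t,Y)-\bar\Phi(t,\bar Y)=\xi_j+\xi_*+\sum_{k\ge j}\Theta_k,\qquad|\xi_j|\le C2^jZ,\quad|\xi_*|_-\le\varrho_n(\Phi,\bar\Phi),
\end{equation}
where $\xi_*=(f_n-\bar f_n)(t,\bar Y,\bar q)$ and
\[
\xi_j=f_j(t,Y,q)-f_j(t,\bar Y,q)+f_n(t,\bar Y,q)-f_n(t,\bar Y,\bar q).
\]
The series converges in the norm $[\cdot]_{\cT}$, by Lemmas \ref{gauss}(b) and \ref{apriori}. Finally, for $j<n$ put
\[
\cN_j=\cM_jZ+2^{-j}\sum_{k\ge j}\pi_k+2^{-n}.
\]

\begin{lemma}\label{atoms}
There are $E$-valued It\^o processes $\Psi_k$ with $\Psi_k(0)=0$ and $d\Psi_k=(\Theta_k-\alpha_k)dt+N_k\,dW$ such that
\[
|\Theta_k|+4^k|\Psi_k|+2^k|N_k|\le C2^kZ_k,\qquad|\alpha_k|\le C\pi_k,\qquad\Big|\sum_{k\ge j}N_k\Big|\le C\cN_j\quad(j<n).
\]
\end{lemma}

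\begin{proof}
The bound on $\Theta_k$ follows from Lemma \ref{gauss}(a). Let $k<n$. For a function $\varphi(t,y,q)$ write
\[
\delta\varphi=\varphi(t,Y,q^k)-\varphi(t,Y-\ell(z^k),q^k).
\]
Since $\|z^k\|\le Z$, we have $|\delta\varphi|\le CZ\sup|D_y\varphi|$. Replacing first $z^k$ by $z$ and then $q^k$ by $q$, we also obtain
\begin{equation}\label{replace}
|\delta\varphi-\varphi(t,Y,q)+\varphi(t,\bar Y,q)|\le C2^{-k}\pi_k\sup\big(|D_y\varphi|+|D_yD_q\varphi|\big).
\end{equation}
Set $\Psi_k=\delta\psi_k$ and $N_k=\delta(D_y\psi_k)\sigma$. Then $|\Psi_k|\le C2^{-k}Z$ and $|N_k|\le CZ$. The processes $z^k$ and $q^k$ are differentiable in time, so It\^o's formula gives
\begin{align*}
d\Psi_k={}&\delta g_k\,dt+N_k\,dW+\big(\tfrac12\delta(D_y^2\psi_k)+4^k\delta(D_q\psi_k)\big):(q-q^k)\,dt\\
&+\delta(D_y\psi_k)\ell(b)\,dt+4^kD_y\psi_k(t,Y-\ell(z^k),q^k)\,\ell(z-z^k)\,dt .
\end{align*}
By Lemma \ref{gauss}(a), the last three integrands are bounded by $CZ\omega_k(q)$, $CZ|\ell(b)|$ and $C\omega_k(z)$. By \eqref{replace}, $|\delta g_k-\Theta_k|\le C\pi_k$. Hence $|\alpha_k|\le C\pi_k$. Applying \eqref{replace} to $D_y\psi_k$ and then using Lemma \ref{gauss}(c), we get
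\[
\Big|\sum_{k=j}^{n-1}N_k\Big|\le C\cM_jZ+C\sum_{k=j}^{n-1}2^{-k}\pi_k .
\]

For $k\ge n$, let $\Psi_k$ be $\psi_k(t,Y,q^k)-\bar\psi_k(t,\bar Y,\bar q^k)$ minus its initial value. Then $|\Psi_k|\le C4^{-k}$. By It\^o's formula, the drift of $\psi_k(t,Y,q^k)$ differs from $g_k(t,Y,q)$ by at most $C|q-q^k|+C2^{-k}|\ell(b)|\le C\pi_k$, and its diffusion coefficient is at most $C2^{-k}$. The barred term is treated in the same way. In particular $\sum_{k\ge n}|N_k|\le C2^{-n}$.
\end{proof}

We now multiply by $G=G(\bar u)$, whose norm as an operator from $E$ to $H$ is at most $C$. This is the step that deals with the principal part. The process $B_i\bar u$ need not be a semimartingale in $H$, and the price is a drift $F_k$ whose sum over $k$ is controlled only in $V'$.

\begin{lemma}\label{product}
One can write $G\Theta_k\,dt=dP_k+(\mu_k+F_k)\,dt+\nu_k\,dW$ in $H$, with $P_k(0)=0$ and
\begin{gather*}
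\|G\Theta_k\|+\|F_k\|+4^k\|P_k\|+2^k\|\nu_k\|\le C2^kZ_k,\qquad\|\mu_k\|\le C\pi_k,\\
\Big\|\sum_{k\ge j}F_k\Big\|_{-1}+\Big\|\sum_{k\ge j}\nu_k\Big\|\le C\cN_j\quad(j<n).
\end{gather*}
The last two series converge uniformly.
\end{lemma}

\begin{proof}
In case (C2a), $G$ is the identity, and this is Lemma \ref{atoms} with $F_k=0$.

In case (C2b), let $\Pi_k$ be the spectral projection of $\Lambda$ on $[0,4^k]$. Put $G_k=G(\Pi_k\bar u)$, $P_k=G_k\Psi_k$ and $\bar\Xi=\Xi(t,\bar u)$. For an orthonormal basis $(x_i)$ of $U$ write $\{S,N\}=\sum_iB(Sx_i)Nx_i$. The It\^o product rule gives the decomposition with
\begin{align*}
\mu_k&=G_k\alpha_k,\qquad\nu_k=-G_kN_k-B(\Pi_k\bar\Xi\,\cdot)\Psi_k,\\
F_k&=B(\bar u-\Pi_k\bar u)\Theta_k-B(\Pi_k\bar b)\Psi_k-\{\Pi_k\bar\Xi,N_k\}.
\end{align*}
For $s\in\{-1,0\}$ we have $\|B(v)e\|_s\le C\|v\|_{s+2}|e|$ and $\|\{S,N\}\|_s\le C\|S\|_{s+2}|N|$. By the definition of $\cT$,
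\begin{align*}
\|\bar u-\Pi_k\bar u\|_{s+2}+4^{-k}\|\Pi_k\bar b\|_{s+2}&\le C2^{k(s-\gamma)},\\
\|\bar\Xi-\Pi_k\bar\Xi\|_1+2^{-k}\|\Pi_k\bar\Xi\|_2&\le C2^{-k\gamma}.
\end{align*}
Together with Lemma \ref{atoms}, these inequalities give the first line of bounds, and also
\[
\|F_k+\{\bar\Xi,N_k\}\|_{-1}+\|\nu_k+GN_k\|\le C2^{-k\gamma}Z_k .
\]
The right-hand sides sum to at most $C(Z+2^{-n})$. The maps $N\mapsto\{\bar\Xi,N\}\in V'$ and $N\mapsto GN$ are linear, bounded by $C$ and independent of $k$. The second line therefore follows from the bound on $\sum_{k\ge j}N_k$.
\end{proof}

The following estimate will give uniqueness, existence and continuity together.

\begin{theorem}\label{stab}
For every $R$ there are $C$ and $L_0$ with the following property. If $u$ and $\bar u$ solve \eqref{eq} with feedbacks $\Phi,\bar\Phi\in\cU$, then for all integers $L\ge L_0$,
\[
\PP\big(Z(\cT)\ge1/L\big)\le CL^{-1/2}+C\sum_{n\le4^L}2^n\varrho_n(\Phi,\bar\Phi).
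\]
\end{theorem}

\begin{proof}
Let $l\ge4$, $n=2^l$ and $J=\{l,\dots,n-1\}$. Put $\varepsilon=2^{-n}+\varrho_n(\Phi,\bar\Phi)$ and
\[
\Gamma^2=\|\bar u\|_1^2+\cM_l^2+\frac1n\sum_{k\in J}(\kappa_k^2+\cM_k^2),\qquad\Sigma=\sum_{k\ge l}\pi_k .
\]
Then $\Gamma\ge1$, and $[\Gamma]_{\cT}\le C$ by \eqref{bdd}. For $r\in(0,1]$ let $\tau=\inf\{t:Z(t)\ge r\}\wedge\cT$, so that $Z\le r$ on $[0,\tau]$. Set
\[
x=[Z]_\tau,\qquad w=[\Gamma Z]_\tau\ge x,\qquad Q^2=\sum_{j\in J}[\omega_j(z)]_\tau^2<\infty .
\]
The Cauchy--Schwarz inequality and the bound $\sum_{j\ge l}4^{-j}\le2n^{-2}$ give
\begin{equation}\label{sums}
[\Sigma]_\tau\le\sqrt n\,Q+nw+C\varepsilon,\qquad\sum_{j\in J}[\cN_j]_\tau^2\le C\big(nw^2+Q^2/n+n\varepsilon^2\big).
\end{equation}
Let $e=\Phi(t,Y)$ and $\bar e=\bar\Phi(t,\bar Y)$. Then
\begin{equation}\label{dz}
dz=\big(F_*+G(e-\bar e)\big)dt+S\,dW,
\end{equation}
where $F_*=A_e(t,u)-A_e(t,\bar u)$ and $S=\Xi(t,u)-\Xi(t,\bar u)$. By (A3) and (A4), $\int_0^\tau\|F_*\|_{-1}^2dt\le Cr^2$ and $\|S\|\le CZ$. Also $\|G\xi_*\|_{-1}\le C\varepsilon$.

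\emph{Step 1: time regularity of $z$.} Put
\[
F=F_*+G\xi_*+\sum_{k\ge l}F_k,\qquad\eta(t)=z(t\wedge\tau)-\int_0^{t\wedge\tau}F\,ds .
\]
By Lemma \ref{product}, $\E\int_0^\tau\|F\|_{-1}^2dt\le C(r^2+\varepsilon^2+[\cN_l]_\tau^2)$. To estimate $\eta$ at a scale $j\in J$, we insert into \eqref{dz} the decomposition \eqref{split} with that same $j$. On $[0,\tau]$ this gives
\[
\eta=\int_0^\cdot\Big(G\xi_j-\sum_{l\le k<j}F_k+\sum_{k\ge j}\mu_k\Big)dt+\int_0^\cdot\Big(S+\sum_{k\ge j}\nu_k\Big)dW+\sum_{k\ge j}P_k .
\]
In the norm of $H$, the first integrand is at most $C2^j\cN_j$, the second is at most $C\cN_j$, and the last sum is at most $C2^{-j}(Z+2^{-n})$. Thus $\eta$ is continuous in $H$, and the three lines of \eqref{three} give
\[
\E\int_0^\infty\omega_j(\eta)^2dt\le C[\cN_j]_\tau^2+C4^{-j}(r^2+\varepsilon^2).
\]
Lemma \ref{fourier} and \eqref{sums} now yield $Q^2\le C(nw^2+Q^2/n+r^2+n\varepsilon^2)$. If $l$ is large enough, depending only on $R$ and the data, the term $Q^2/n$ can be absorbed. Returning to \eqref{sums} and to the definition of $\cN_l$, we obtain
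\begin{equation}\label{closed}
[\Sigma]_\tau\le C\big(nw+\sqrt n\,r+n\varepsilon\big),\qquad[\cN_l]_\tau\le C\big(w+r/\sqrt n+\varepsilon\big).
\end{equation}

\emph{Step 2: the energy inequality.} If $Z(\cT)\ge r$, then $\|z(\tau)\|^2+\int_0^\tau\|z\|_1^2dt=r^2$. It\^o's formula and (A1) therefore give
\[
\min(1,\theta)\,r^2\,\PP(Z(\cT)\ge r)\le Cw^2+2\E\int_0^\tau(z,G(e-\bar e))\,dt .
\]
Use \eqref{split} with $j=l$. The terms $\xi_l$ and $\xi_*$ contribute at most $C(nx^2+\varepsilon)$. For $k\ge l$, write $z=(z-z^k)+z^k$, apply Lemma \ref{product} to the second part and integrate $(z^k,dP_k)$ by parts. This gives
\begin{align*}
\E\int_0^\tau(z,G\Theta_k-F_k)\,dt={}&\E\int_0^\tau(z-z^k,G\Theta_k-F_k-4^kP_k)\,dt\\
&+\E\int_0^\tau(z^k,\mu_k)\,dt+\E(z^k(\tau),P_k(\tau)).
\end{align*}
Its absolute value is at most
\[
C\,\E\int_0^\tau\big(\omega_k(z)Z_k+Z\pi_k\big)dt+Cr2^{-k}\E Z_k(\tau).
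\]
For $k<n$ we have $\omega_k(z)Z_k\le Z\pi_k$, and for $k\ge n$ we use \eqref{bdd}. The sum over $k\ge l$ is thus at most $C(x[\Sigma]_\tau+r^2/n+\varepsilon)$. The remaining term is
\[
\E\int_0^\tau\Big\langle\sum_{k\ge l}F_k,z\Big\rangle dt\le Cr[\cN_l]_\tau .
\]
Using \eqref{closed} and $x\le w$, we conclude that
\begin{equation}\label{onescale}
\PP(Z(\cT)\ge r)\le C\Big(\frac{w^2+nxw}{r^2}+\frac{w+\sqrt n\,x}{r}+\frac1{\sqrt n}+\frac{n\varepsilon}{r^2}\Big).
\end{equation}

\emph{Step 3: choice of $r$ and $n$.} Let $x_i$ and $w_{i,l}$ be the values of $x/r$ and $w/r$ for $r=2^{-i}$. The number $x_i$ does not depend on $l$. Since $\sum_i4^iZ^21_{Z\le2^{-i}}\le4/3$ pointwise,
\[
\sum_ix_i^2\le\tfrac43T,\qquad\sum_iw_{i,l}^2\le\tfrac43[\Gamma]_{\cT}^2\le C .
\]
The blocks $I_l=\{i:2^{l-3}\le i<2^{l-2}\}$ are disjoint. Hence some $l\in[L,2L)$ satisfies $\sum_{i\in I_l}x_i^2\le C/L$. This block has $n/8$ elements, so some $i\in I_l$ satisfies
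\[
Lx_i^2+w_{i,l}^2\le C/n .
\]
For this choice, the first three terms in \eqref{onescale} are at most $CL^{-1/2}$. Since $r^{-2}\le2^{n/2}$, the last term is at most $CL^{-1/2}+C2^n\varrho_n(\Phi,\bar\Phi)$. Finally, $r\le1/L$ and $n\le4^L$.
\end{proof}

\begin{theorem}\label{wp}
Assume (A1)--(A4), (C1) and (C2). For every $\Phi\in\cU$, equation \eqref{eq} has a unique solution $u_\Phi$, and it is adapted to the augmented filtration of $W$. If $\Phi_i\rightharpoonup\Phi$, then
\[
\E\Big(\sup_{t\in\TT}\|u_{\Phi_i}(t)-u_\Phi(t)\|^2+\int_0^T\|u_{\Phi_i}-u_\Phi\|_1^2dt\Big)\to0,
\]
and $e_{\Phi_i}\to e_\Phi$ weakly in $L^2(\Omega\times\TT;E)$.
\end{theorem}

\begin{proof}
Uniqueness follows from Theorem \ref{stab} with $\bar\Phi=\Phi$, by letting $L\to\infty$ and then $R\to\infty$.

Suppose that $\Phi_i\rightharpoonup\Phi$ and that each $\Phi_i$ has a solution $u_i$, with input $e_i$. By Lemma \ref{gauss}(d), $\varrho_n(\Phi_i,\Phi_j)\to0$ as $i,j\to\infty$, for every $n$ and $R$. Theorem \ref{stab} and \eqref{exhaust} show that $(u_i)$ is Cauchy in probability in $\mathcal X$. By the fourth moment bound it converges in $L^2(\Omega;\mathcal X)$ to an adapted process $u$.

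Let $e$ be the weak limit in $L^2(\Omega\times\TT;E)$ of a subsequence of $(e_i)$. It is progressively measurable, and it is $K$-valued by convexity. By (A3), $A(t,u_i)-A(t,u)+B(u_i-u)e_i\to0$ in probability in $L^2(\TT;V')$. The stochastic integrals converge by (A4), and $G(u)e_i\to G(u)e$ weakly in $L^2(\Omega\times\TT;V')$ along the subsequence. Hence $u$ is the open-loop solution with input $e$.

To identify $e$, apply \eqref{split} with $j=n$, and Lemma \ref{atoms}, to the pairs $(u_i,u)$ and $(\Phi_i,\Phi)$. For $k\ge n$ that lemma gives $\E|\int_0^{t\wedge\cT}\Theta_k\,ds|\le C2^{-k}$. Therefore
\[
\E\Big|\int_0^{t\wedge\cT}\big(e_i-\Phi(s,\ell(u))\big)ds\Big|_-\le C\big(2^n\E\|u_i-u\|_{\mathcal X}+\varrho_n(\Phi_i,\Phi)+2^{-n}\big).
\]
The integrand is bounded independently of $R$. Let $i\to\infty$, then $n\to\infty$, then $R\to\infty$, using \eqref{exhaust}. We get $\int_0^te\,ds=\int_0^t\Phi(s,\ell(u))\,ds$ for all $t$. So $u$ solves \eqref{eq} with feedback $\Phi$, and the whole sequence $(e_i)$ converges weakly to its input.

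By Lemma \ref{compact} and Theorem \ref{LR}, this argument applies to Lipschitz approximations of any $\Phi\in\cU$, which proves existence and adaptedness. It then applies to every convergent sequence in $\cU$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (A1)--(A4), (C1) and (C2), and let $\mathcal J$ be as above. Then $\mathcal J$ attains its minimum on every nonempty closed subset of $\cU$. In particular, problem $(\mathcal P)$ has an optimal control.

Suppose in addition that $\mathcal L(t,\cdot)$, $\mathcal H$ and $\mathcal K$ are continuous, with $\mathcal L\le c(1+\|v\|_1^2)$, $\mathcal H\le c(1+\|v\|^2)$ and $\mathcal K\le c$. Then the minimum over $\cU$ equals the infimum over the Lipschitz elements of $\cU$.
\end{theorem}

\begin{proof}
By Lemma \ref{compact} there is a minimizing sequence $\Phi_i\rightharpoonup\Phi$ in the given closed set. By Theorem \ref{wp}, along a subsequence, $u_{\Phi_i}\to u_\Phi$ in $V$ a.e.\ on $\Omega\times\TT$, and $u_{\Phi_i}(T)\to u_\Phi(T)$ in $H$ a.s. Fatou's lemma applies to the terms with $\mathcal L$ and $\mathcal H$. The functional $e\mapsto\E\int_0^T\mathcal K(e)dt$ is convex and lower semicontinuous, hence weakly lower semicontinuous. Thus $\mathcal J(\Phi)\le\liminf_i\mathcal J(\Phi_i)$.

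For the second assertion, let $\Phi$ be optimal and take Lipschitz $\Phi_i\to\Phi$ a.e. Lemma \ref{apriori}, applied to the pair $(u_{\Phi_i},u_\Phi)$, gives for every $j$
\[
[e_{\Phi_i}-e_\Phi]_{\cT}\le C\big(\|\Phi_i-\Phi_j\|_{L^{4m+4}}+\|\Phi_j-\Phi\|_{L^{4m+4}}+\mathrm{Lip}(\Phi_j)\,[u_{\Phi_i}-u_\Phi]_{\cT}\big),
\]
where the Lebesgue norms are taken over $\TT\times\mathbb B$. Letting $i$, $j$ and $R$ tend to infinity in this order, we find that $e_{\Phi_i}\to e_\Phi$ in measure. Together with Theorem \ref{wp} and the growth bounds, this gives $\mathcal J(\Phi_i)\to\mathcal J(\Phi)$.
\end{proof}

\begin{remark}
The following subsets of $\cU$ are convex and norm closed, hence closed: the time-independent feedbacks; the decentralized feedbacks, in which each component reads only a prescribed group of sensors; and the feedbacks in which $a$ is a given Borel function and only $h$ is free. Each class therefore contains an optimal element.
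\end{remark}

\begin{remark}
Convexity cannot be omitted. In $H=V=\R^2$ take $du_1=dW_1$, $du_2=h(t,u_1)dt$ with $|h|\le1$, $u_0=0$, and the cost $\E\int_0^T(u_2^2+1-h^2)dt$. The feedbacks $\operatorname{sign}\sin(iy)$, $i=1,2,\dots$, tend weakly to zero, so the infimum is $0$ by Theorem \ref{wp}. It is not attained, because $u_2\equiv0$ forces $h=0$.
\end{remark}

\section{Examples}

Fix $0<a_*\le a^*$. We verify (C2b) by repeated use of the following smoothing estimate, which needs no continuity of the diffusivity in time.

\begin{lemma}\label{boot}
Let $0\le s\le s'<s+1$ and $u_0\in V_{s'}$. Consider a family of processes satisfying
\[
du=(-a(t)\Lambda u+\mathsf n(t))\,dt+S(t)\,dW,\qquad u(0)=u_0,
\]
with progressively measurable coefficients and $a_*\le a\le a^*$. If $\esssup_t(\|\mathsf n\|_{s-1}+\|S\|_s)$ is bounded in probability over the family, then so is $\sup_t\|u\|_{s'}$.
\end{lemma}

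\begin{proof}
Choose $\alpha$ with $(s'-s)/2<\alpha<1/2$. By truncation of $S$, Burkholder's inequality and Kolmogorov's criterion, $I(t)=\int_0^tS\,dW$ is bounded in probability in $C^\alpha(\TT;V_s)$. Put $\vartheta_t=\int_0^ta$. Solving the equation for $u-I$ mode by mode gives
\[
u(t)=e^{-\vartheta_t\Lambda}(u_0+I(t))+\int_0^te^{-(\vartheta_t-\vartheta_r)\Lambda}\big(\mathsf n(r)+a(r)\Lambda(I(t)-I(r))\big)dr .
\]
We have $\|e^{-\vartheta\Lambda}\|_{V_\rho\to V_{s'}}\le C\vartheta^{-(s'-\rho)/2}$ for $\rho\le s'$. Up to factors bounded in probability, the $V_{s'}$-norm of the first term is therefore at most $1+t^{\alpha-(s'-s)/2}$. That of the integrand is at most
\[
(t-r)^{-(s'-s+1)/2}+(t-r)^{\alpha-1-(s'-s)/2},
\]
which is integrable in $r$.
\end{proof}

Let $D\subset\R^d$, $d\ge1$, be a bounded smooth domain. Consider the following equation with zero Dirichlet data:
\begin{equation}\label{nonlocal}
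du=\big(a(t,\ell(u))\Delta u+\operatorname{div}\mathsf F(u)+h(t,\ell(u))\big)dt+\sum_{j=1}^Nc_j(x)\varphi_j(u)\,dW_j .
\end{equation}
Here the $W_j$ are independent real Brownian motions. The functions $\mathsf F:\R\to\R^d$ and $\varphi_j:\R\to\R$ have bounded Lipschitz derivatives, $c_j\in C^2(\overline D)$, and $c_j\varphi_j(0)=0$ on $\partial D$. The sensors are arbitrary elements of $L^2(D)$. This equation combines the nonlocal and the semilinear examples of \cite{CMF}.

\begin{example}[Nonlocal equation with measurable diffusivity]\label{ex1}
Let $\delta>0$, $u_0\in H^{2+\delta}(D)\cap H_0^1(D)$ and $K=[a_*,a^*]\times K_0$, where $K_0\subset L^2(D)$ is nonempty, closed, convex and bounded in $H^\delta(D)$. If (C1) holds, then Theorems \ref{wp} and \ref{main} apply to \eqref{nonlocal}.

In particular, they apply to \eqref{model} with the noise $c_1(x)\,dW_1$, whenever $c_1\in C^2(\overline D)$ vanishes on $\partial D$ and $\int_Dc_1\,dx\ne0$.
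\end{example}

\begin{proof}
Take $H=L^2(D)$, $V=H_0^1(D)$, $p=1$, $B_1=\Delta=-\Lambda$ and $A(v)=\operatorname{div}\mathsf F(v)$. Since $\|A(v_1)-A(v_2)\|_{-1}\le C\|v_1-v_2\|$ and $a\ge a_*$, conditions (A1)--(A4) hold.

We may assume $\delta<1/(d+1)$. Recall that $V_s=H^s$ for $|s|<\frac12$, that $V_{3/4}=H_0^{3/4}$, and that $V_s=H^s\cap H_0^1$ for $1\le s<\frac52$. Let $\varphi$ have a bounded Lipschitz derivative, with $\varphi(0)=0$. Since $\varphi$ is Lipschitz, $v\mapsto\varphi(v)$ preserves bounded sets of $V_0$ and of $V_{3/4}$.

It also maps bounded sets of $V_{3/2}$ to bounded sets of $V_{1+\delta}$. To see this, extend $v$ to $\R^d$, so that $\nabla v\in H^{1/2}\subset L^{(2d+2)/d}$. A translation of length $\rho\le1$ changes the bounded function $\varphi'(v)$ by at most $C\rho$ in $L^2$, hence by at most $C\rho^{1/(d+1)}$ in $L^{2d+2}$. By H\"older's inequality it changes $\varphi'(v)\nabla v$ by at most $C\rho^{1/(d+1)}$ in $L^2$. Thus $\nabla\varphi(v)$ is bounded in $H^\delta$.

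We apply these facts to $\mathsf F-\mathsf F(0)$ and $\varphi_j-\varphi_j(0)$, noting that $c_j\varphi_j(0)\in V_2$. Starting from the bound on $\sup_t\|u\|$ in Theorem \ref{LR}, we may then use Lemma \ref{boot} with $\mathsf n=\operatorname{div}\mathsf F(u)+h$ and, successively,
\[
(s,s')=(0,\tfrac34),\qquad(\tfrac34,\tfrac32),\qquad(1+\delta,2+\tfrac\delta2).
\]
This proves (C2b) with $\gamma=\delta/2$. In the particular case, $q=(\int_Dc_1\,dx)^2>0$.
\end{proof}

In the next three remarks, $D=(0,\pi)$, $\ell(u)=\int_Du\,dx$ and $\mathsf F=0$.

\begin{remark}
Condition (C1) cannot be omitted. Take $u_0=\sin x$, $h=\frac32\sin x$, $a=1+1_{(2,\infty)}$ and the noise $\sin2x\,dW_1$, which the sensor does not see. A solution would stay in the span of $\sin x$ and $\sin2x$, and its first coefficient $y$ would satisfy $\dot y=\frac32-a(2y)y$ with $y(0)=1$. The right-hand side is positive for $y\le1$ and negative for $y>1$. This forces $y\equiv1$, which does not satisfy the equation. Hence there is no solution.
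\end{remark}

\begin{remark}
Unlike in the Lipschitz theory, $u_0\in L^2(D)$ is not enough, even when (C1) holds. Take $u_0=x^{-1/4}$, $h=0$ and the noise $\sin x\,dW_1$. The function $1-e^{t\Delta}1$ exceeds $\operatorname{erfc}\big(x/(2\sqrt t)\big)$ by an amount between $0$ and $\operatorname{erfc}\big((\pi-x)/(2\sqrt t)\big)$. Hence $\ell(u_0-e^{t\Delta}u_0)=c_0t^{3/8}+O(t^{1/2})$ with $c_0>0$. The solution $u^{(\alpha)}$ with constant diffusivity $\alpha\in\{1,2\}$ therefore satisfies
\[
\frac{\ell(u_0)-\ell(u^{(\alpha)}(t))}{c_0t^{3/8}}\to\alpha^{3/8}\quad\text{a.s.\ as }t\downarrow0 .
\]
Choose a Lipschitz function $\mathsf a:\R\to[1,2]$ equal to $1$ near $1$ and to $2$ near $2^{3/8}$, and put $a(t,y)=\mathsf a\big((\ell(u_0)-y)/(c_0t^{3/8})\big)$ for $t>0$. Both $u^{(1)}$ and $u^{(2)}$ solve \eqref{model} up to a positive stopping time. Both can be continued to $\TT$, because $a$ is Lipschitz in $y$ away from $t=0$. So uniqueness fails. We do not claim that the regularity assumed in Example \ref{ex1} is the least possible.
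\end{remark}

\begin{remark}
The continuity in Theorem \ref{wp} is also an effect of the noise. Let $a$ be smooth, positive and periodic, and take the diffusivity $a(i\,\ell(u))$, $i=1,2,\dots$, with $u_0=\sin x$ and $h=0$. With the noise $\sin x\,dW_1$, the solutions converge to the one whose diffusivity is the arithmetic mean of $a$. Without noise, $u=y\sin x$ with $t=\int_y^1d\xi/(\xi\,a(2i\xi))$, and the limiting diffusivity is the harmonic mean.
\end{remark}

The next equation is locally monotone but not monotone. Let $H$ be the space of square integrable, divergence-free vector fields with mean zero on the two-dimensional torus. Let $\Lambda$ be the Stokes operator, and let $\mathsf B(v_1,v_2)$ be the Leray projection of $(v_1\cdot\nabla)v_2$.

\begin{example}[Navier--Stokes equation with measurable nonlocal viscosity]\label{ex2}
Consider
\[
du=\big(-a(t,\ell(u))\Lambda u-\mathsf B(u,u)+h(t,\ell(u))\big)dt+\Xi\,dW .
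\]
Let $0<\delta<\frac12$, $u_0\in V_{2+\delta}$ and $K=[a_*,a^*]\times K_0$, where $K_0\subset H$ is nonempty, closed, convex and bounded in $V_\delta$. Let $\Xi\in L_2(U;V_{1+\delta})$ be constant, with $\ell\circ\Xi:U\to\R^m$ surjective. Then Theorems \ref{wp} and \ref{main} apply.
\end{example}

\begin{proof}
We have $\langle\mathsf B(v_1,v_2),v_2\rangle=0$, and Ladyzhenskaya's inequality gives
\[
\|\mathsf B(v_1,v_2)\|_{-1}\le C\big(\|v_1\|\|v_2\|_1+\|v_1\|_1\|v_2\|\big),\qquad|\langle\mathsf B(z,v),z\rangle|\le C\|z\|\|z\|_1\|v\|_1 .
\]
These imply (A1)--(A3), while (A4) and (C1) are immediate. On the torus, $(\mathsf B(v,v),\Lambda v)=0$ for $v\in V_2$. It\^o's formula for the Galerkin approximations therefore bounds $\E\sup_t\|u\|_1^2$ independently of the input.

The map $v\mapsto v\otimes v$ sends bounded sets of $H^1$ to bounded sets of $H^{3/4}$, and it preserves bounded sets of $H^{3/2}$. Lemma \ref{boot}, with $(s,s')=(\frac34,\frac32)$ and then $(1+\delta,2+\frac\delta2)$, gives (C2b).
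\end{proof}

When the control is only an external force, the data need no additional regularity.

\begin{example}[Feedback forces]
Let $p=0$, $u_0\in H$ and $\ell_1,\dots,\ell_m\in V$. Let $K\subset H$ be nonempty, bounded, closed and convex, and let $\Xi$ satisfy (A4) and (C1). Then Theorems \ref{wp} and \ref{main} apply to the following equations, on a bounded smooth domain with zero Dirichlet data:
\begin{enumerate}
\item[(1)] the two-dimensional Navier--Stokes equation with constant viscosity;
\item[(2)] the equation with $A(v)=\Delta v+\operatorname{div}\mathsf F(v)$, for Lipschitz $\mathsf F$ and any $d$;
\item[(3)] the reaction--diffusion equation with $A(v)=\Delta v-|v|^sv$, for $d\ge3$ and $0\le s\le4/d$.
\end{enumerate}
\end{example}

\begin{proof}
Condition (C2a) holds by assumption. In cases (1) and (2), conditions (A1)--(A3) are checked as in Examples \ref{ex2} and \ref{ex1}. In case (3), (A1) and (A2) follow from the monotonicity of $v\mapsto|v|^sv$. The H\"older and Sobolev inequalities give
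\[
\big\||v_1|^sv_1-|v_2|^sv_2\big\|_{L^{2d/(d+2)}}\le C(1+\|v_1\|+\|v_2\|)^{4/d}\|v_1-v_2\|_1 .
\]
Since $L^{2d/(d+2)}\subset V'$, this proves (A3).
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABGS} L. Anzeletti, O. Butkovsky, M. Gerencs\'er, A. Shaposhnikov, Uniqueness for stochastic differential equations in Hilbert spaces with irregular drift, arXiv:2512.25003.
\bibitem{ABLM} S. Athreya, O. Butkovsky, K. L\^e, L. Mytnik, Well-posedness of stochastic heat equation with distributional drift and skew stochastic heat equation, \emph{Comm. Pure Appl. Math.} 77 (2024).
\bibitem{Ba} S. Bachmann, Well-posedness and stability for a class of stochastic delay differential equations with singular drift, arXiv:1608.07534.
\bibitem{CJ} N. Champagnat, P.-E. Jabin, Strong solutions to stochastic differential equations with rough coefficients, \emph{Ann. Probab.} 46 (2018).
\bibitem{CL} M. Chipot, B. Lovat, Some remarks on non local elliptic and parabolic problems, \emph{Nonlinear Anal.} 30 (1997).
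\bibitem{CMF} E. A. Coayla-Teran, P. M. Dias de Magalh\~aes, J. Ferreira, Existence of optimal controls for SPDE with locally monotone coefficients, arXiv:1704.04077.
\bibitem{CDL} G. Crippa, C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow, \emph{J. Reine Angew. Math.} 616 (2008).
\bibitem{DFPR} G. Da Prato, F. Flandoli, E. Priola, M. R\"ockner, Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift, \emph{Ann. Probab.} 41 (2013).
\bibitem{Da} A. M. Davie, Uniqueness of solutions of stochastic differential equations, \emph{Int. Math. Res. Not.} (2007).
\bibitem{Fl} W. H. Fleming, Optimal control of partially observable diffusions, \emph{SIAM J. Control} 6 (1968).
\bibitem{FP} N. Fournier, J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010).
\bibitem{GP} I. Gy\"ongy, \'E. Pardoux, On quasi-linear stochastic partial differential equations, \emph{Probab. Theory Related Fields} 94 (1993).
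\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{LST} G. Leobacher, S. Thonhauser, M. Sz\"olgyenyi, On the existence of solutions of a class of SDEs with discontinuous drift and singular diffusion, arXiv:1311.6226.
\bibitem{Li} H. Lisei, Existence of optimal and $\varepsilon$-optimal controls for the stochastic Navier--Stokes equation, \emph{Nonlinear Anal.} 51 (2002).
\bibitem{LR} W. Liu, M. R\"ockner, SPDE in Hilbert space with locally monotone coefficients, \emph{J. Funct. Anal.} 259 (2010).
\bibitem{St} E. M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.
\bibitem{V1} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, \emph{Math. USSR-Sb.} 39 (1981), 387--403.
\bibitem{V2} A. Yu. Veretennikov, On stochastic equations with degenerate diffusion with respect to some of the variables, \emph{Math. USSR-Izv.} 22 (1984), 173--180.
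\bibitem{Zh} G. Zhao, SDEs with random and irregular coefficients, arXiv:2003.04436.
\bibitem{Zo} G. Zong, Existence of optimal controls for stochastic partial differential equations with fully local monotone coefficients, arXiv:2501.02027.
\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, \emph{Math. USSR-Sb.} 22 (1974).
\end{thebibliography}

\end{document}
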